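# Why does CTC training stay peaky? A short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained with the CTC loss tend to predict blank in almost every frame. Zeyer, Schlüter and Ney (2021) gave an example on which a uniformly initialized feed-forward network converges to a suboptimal peaky local optimum with a 100% error rate. Their proof uses piecewise counting formulas obtained by computer algebra, together with a plot of the loss. We give a short proof that can be checked by hand. It rests on two elementary inequalities for one polynomial. It covers every sequence length in the original theorem, applies to discrete gradient steps and to gradient flow, and identifies the limit.

## 1. Introduction

Connectionist temporal classification (CTC) (Graves et al., 2006) typically produces isolated label spikes between long stretches of blank. The main theorem of Zeyer et al. (2021, Theorem 4.12) shows that this can defeat training even when the input is a one-hot encoding of a correct alignment.

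Their proof reduces the network to two parameters and shows that the descent direction points into the quadrant where blank wins in every frame. It treats the origin and the two bounding half-axes separately. The half-axes require two tables of signed counts, with three and five cases, computed with SymPy. The existence of a local optimum in the quadrant, and convergence to it, are read from a figure.

We instead sort the alignments once, by their overlap with the middle of the input. This gives a polynomial $Z(u,v)$ whose coefficients in $u$ form an arithmetic progression, apart from the first and the last. Elementary comparisons then give

$$u\,\partial_u Z<nZ \qquad\text{and}\qquad \partial_v Z<\partial_u Z .$$

These two inequalities keep gradient descent among the peaky models by a one-line induction. The second also forces every accumulation point onto the edge $v=0$, where only one variable is left. Thus neither the tables nor the figure is needed, and we use no result of the original paper.

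## 2. Related Work

Bluche et al. (2015) and Zeyer et al. (2017) studied peaky outputs and the blank label experimentally. Li and Wang (2019) explain the spikes through simulations, viewing CTC as repeated fitting to soft alignments. Proposed remedies include entropy regularization (Liu et al., 2018) and label priors (Zeyer et al., 2017; Huang et al., 2024).

The closest work is Zeyer et al. (2021), and we know of no other proof of their theorem. The example, the reduction to two parameters and the idea of a trapping region are theirs. They also bound a signed sum by replacing all powers with the power at the sign change. We apply that device in the other variable, where the sign change is evident without counting. The pairing of terms in Lemma 4.1(b) is the one from Chebyshev's sum inequality, and the descent estimate (6) is standard (Nesterov, 2004).

## 3. Definition of the Model and of Peaky Behavior

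**Example 3.1** (Zeyer et al., 2021). The labels are $\mathtt a$ and the blank $\mathtt B$, and the target sequence is $(\mathtt a)$. There are $T=4n$ frames. The *inner* frames $n+1,\dots,3n$ have input $x_t=(1,0)$. The other $2n$ frames are *outer* and have input $x_t=(0,1)$. An *alignment* is a word $s_1^T$ of the form $\mathtt B^*\mathtt a^+\mathtt B^*$. We identify it with its nonempty interval of $\mathtt a$-frames.

**Definition 3.2** (Model and loss). The feed-forward network (FFNN) with weights $W\in\mathbb R^{2\times2}$ and its CTC loss are

$$p_t(s)=\operatorname{softmax}(x_tW)[s],\qquad L=-\log\sum_{\text{alignments }s_1^T}\ \prod_{t=1}^T p_t(s_t)\ \ge 0 .$$

The FFNN is *uniformly initialized* if every $p_t$ is uniform at the start, as for $W=0$.

**Definition 3.3** (Peaky behavior). An alignment is *peaky* if it has the largest possible number of blanks, here $T-1$. A model has *peaky behavior* if all its most probable (Viterbi) alignments are peaky.

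**Remark 3.4.** We keep two conventions of the original paper. First, decoding takes the most probable label in each frame, merges repetitions and deletes blanks. Second, infinite weights are allowed as limits. Convergence and local optimality therefore refer to the pair of probabilities of $\mathtt a$ on inner and outer frames, a point of $[0,1]^2$.

**Definition 3.5** (Alignment polynomial). Let $\alpha=W_{1,\mathtt a}-W_{1,\mathtt B}$ and $\beta=W_{2,\mathtt a}-W_{2,\mathtt B}$. Then $u=e^\alpha$ and $v=e^\beta$ are the odds of $\mathtt a$ against $\mathtt B$ on inner and outer frames. An interval with $k$ inner and $j$ outer frames has *weight* $u^kv^j$. Let $Z(u,v)$ be the total weight of all nonempty intervals.

The probability of an alignment is its weight divided by $(1+u)^{2n}(1+v)^{2n}$. Hence

$$L=2n\log(1+u)+2n\log(1+v)-\log Z. \tag{1}$$

**Lemma 3.6.** *Let $w=1+v+\dots+v^n$. Then $Z=\sum_{k=0}^{2n}c_ku^k$ with*

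$$c_0=2\sum_{j=1}^{n}(n+1-j)v^j,\qquad c_k=2n-1-k+2w\quad(0<k<2n),\qquad c_{2n}=w^2 .$$

*Proof.* Each of the two outer blocks contains $n+1-j$ intervals of length $j$, which gives $c_0$. For $0<k<2n$, the inner block contains $2n+1-k$ intervals of length $k$. Exactly two of them touch an end of the block. Each of these can be extended there by $0,\dots,n$ outer frames, which contributes a factor $w$. The whole inner block can be extended at both ends. ∎

## 4. Convergence to the Peaky Local Optimum

Subscripts $u$ and $v$ denote partial derivatives. We work on the triangle

$$\Delta=\{(u,v): 0\le v\le u\le1,\ u>0\},$$

where $Z>0$.

**Lemma 4.1.** *Let $n\ge4$. On $\Delta$,*

$$\text{(a)}\quad uZ_u<nZ,\qquad\qquad\text{(b)}\quad Z_v<Z_u .$$

*Proof.* (a) Since $v\le1$,

$$w^2=\sum_{i=0}^n v^{2i}+2\sum_{0\le i<j\le n}v^{j+i}\ \le\ n+1+2\sum_{0\le i<j\le n}v^{j-i}=n+1+c_0 .$$

Since $u\le1$, we have $(n-k)u^k\ge(n-k)u^n$ for every $k$. In the range $0<k<2n$, the coefficient $c_k$ is $n-k$ plus a term independent of $k$, and the numbers $n-k$ sum to zero. Therefore

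$$
\begin{aligned}
\frac{nZ-uZ_u}{u^n}&\ge\sum_{k=0}^{2n}(n-k)c_k=\sum_{k=1}^{2n-1}(n-k)^2-n(w^2-c_0)\\
&\ge\frac{(n-1)n(2n-1)}3-n(n+1)=\frac{2n}3(n^2-3n-1)>0 .
\end{aligned}
$$

(b) Put $h=1+u+\dots+u^{2n-1}$. Lemma 3.6 can be written as

$$Z+2=\Big[\sum_{k=1}^{2n-1}(2n-1-k)u^k+\sum_{k=1}^{n}(2n-2k)v^k\Big]+w^2u^{2n}+2wh .$$

Apply $D=\partial_u-\partial_v$ to the three summands. The bracket gives a positive value, because $u\ge v$, $u>0$ and $2n-1-k\ge2n-2k$, strictly for $k=2$. Next, $D(w^2u^{2n})=2wu^{2n-1}(nw-uw')\ge0$, because $w'\le n\sum_{j<n}v^j\le nw$. Finally,

$$D(wh)=\sum_{j=0}^{n-1}\sum_{k=0}^{2n-2}(k-j)v^ju^k+v^nh'-u^{2n-1}w' .$$

In the double sum, the nonzero terms with $k<n$ form pairs $(k-j)(v^ju^k-v^ku^j)\ge0$, where $j<k$. The terms with $k\ge n$ total at least

$$\big(1+2+\dots+(n-1)\big)\,u^{2n-1}\sum_{j<n}v^j\ \ge\ n\,u^{2n-1}\sum_{j<n}v^j\ \ge\ u^{2n-1}w'.$$

So $D(wh)\ge0$, and $DZ>0$. ∎

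**Remark 4.2.** Draw an alignment with probability proportional to its weight. Its expected numbers of inner and outer $\mathtt a$-frames are $uZ_u/Z$ and $vZ_v/Z$. By the lemma, on $\Delta$,

$$\frac{vZ_v}{Z}<\frac{uZ_u}{Z}<n . \tag{2}$$

On average, then, $\mathtt a$ covers less than half of the inner frames and still less of the outer ones. At $u=v=1$ this shows that $\mathtt B$ is the dominant label, i.e. the most frequent one over all alignments.

**Theorem 4.3.** *Let $n\ge4$. Train the uniformly initialized FFNN on Example 3.1 by gradient descent, $W\leftarrow W-\eta\nabla_WL$, with any step size $0<\eta\le1/n$. Then $(u,v)$ converges to a point $(u_*,0)$ with $0<u_*<1$. This limit is a strict local minimum of $L$ and is not a global minimum. The limit and every iterate after the initial one have peaky behavior and a 100% error rate.*

*Proof.* Write $\nabla L=(uL_u,vL_v)$ for the gradient in $(\alpha,\beta)$. Each of $\alpha,\beta$ is a difference of two weights, so one step on $W$ changes $(\alpha,\beta)$ by $-2\eta\nabla L$. By (1), the new values are

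$$\alpha^+=\varphi(\alpha)+2\eta\frac{uZ_u}{Z},\qquad\beta^+=\varphi(\beta)+2\eta\frac{vZ_v}{Z},\qquad\varphi(z):=z-4n\eta\,\frac{e^z}{1+e^z}. \tag{3}$$

*Step 1: the iterates are trapped.* The function $\varphi$ is nondecreasing, since $\varphi'\ge1-n\eta\ge0$. So (2) and (3) give

$$\beta\le\alpha\le0\quad\Longrightarrow\quad\beta^+<\alpha^+<\varphi(0)+2\eta n=0 .$$

Training starts at $\alpha=\beta=0$. Hence all later iterates satisfy $0<v<u<1$.

*Step 2: $\nabla L$ has exactly one zero in $\Delta$, and it is a strict local minimum.* By (1) and Lemma 4.1(b), on $\Delta$,

$$L_v-L_u=\frac{2n}{1+v}-\frac{2n}{1+u}+\frac{Z_u-Z_v}{Z}>0 . \tag{4}$$

Thus $(uL_u,vL_v)$ vanishes exactly when $L_u=0$ and $v=0$. For $v=0$ we have $Z=\sum_{k=1}^{2n}(2n+1-k)u^k$ and $L_u=-Q(u)/((1+u)Z)$, where

$$Q(u):=(1+u)Z_u-2nZ=2n+2\sum_{k=1}^{2n-1}(2n-k)(k-n)u^k . \tag{5}$$

Here $Q(0)>0$, and $Q(1)<0$ by Lemma 4.1(a). Pairing $k=n-d$ with $k=n+d$ gives

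$$Q'(u)=-2\sum_{d=1}^{n-1}d(n^2-d^2)\big(u^{n-d-1}-u^{n+d-1}\big)<0\qquad(0<u<1).$$

So $Q$ has a single zero $u_*$ in $(0,1]$. It satisfies $u_*<1$ and is the unique minimizer of $L(\cdot,0)$ on $(0,1]$.

By (4) and continuity, $L_v>0$ near $(u_*,0)$. For nearby points with $v\ge0$ we get $L(u,v)\ge L(u,0)\ge L(u_*,0)$, with equality throughout only at $(u_*,0)$.

*Step 3: the iterates converge to this zero.* As a function of $(\alpha,\beta)$, $\log Z$ is a log-sum-exp of linear functions and hence convex. By (1), the Hessian of $L$ in these variables is therefore at most $\frac n2I$. Taylor's theorem gives

$$L(\alpha^+,\beta^+)\le L-2\eta\|\nabla L\|^2+n\eta^2\|\nabla L\|^2\le L-\eta\|\nabla L\|^2 . \tag{6}$$

As $L\ge0$, it follows that $\nabla L\to0$ along the iterates. The points $(u,v)$ lie in the compact set $\Delta\cup\{(0,0)\}$. They cannot accumulate at $(0,0)$, where $L\to\infty$. Every accumulation point is thus a zero of $\nabla L$ in $\Delta$, and Step 2 gives $(u,v)\to(u_*,0)$.

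*Step 4: peaky behavior, error rate and suboptimality.* The limit and all iterates after the initial one lie in $\Delta$ and have $u<1$. An interval of length $\ell\ge2$ then has weight at most $u^\ell<u$, while a single inner frame has weight $u$. So every Viterbi alignment is peaky. Also, $\mathtt B$ is the most probable label in every frame. The decoded sequence is empty, and the error rate is 100%.

In the limit, the word $\mathtt B^T$ has probability $(1+u_*)^{-2n}>0$. It is not an alignment, so $L(u_*,0)>0$. On the other hand, the probability of the alignment $\mathtt B^n\mathtt a^{2n}\mathtt B^n$ tends to $1$ as $u\to\infty$ and $v\to0$. Hence $\inf L=0$, and the limit is suboptimal. ∎

**Remark 4.4.** The part that Zeyer et al. establish by calculation, namely trapping in the quadrant $\alpha,\beta<0$, does not even need Lemma 4.1(b). The proof of (a) holds for all $0<u,v\le1$. There we also have $vZ_v<nZ$, because $vc_k'\le nc_k$ for every $k$, strictly for $k=1$. For $k<2n$ this holds since $c_k$ has degree $n$ and nonnegative coefficients. For $k=2n$ it follows from $nw-2vw'=\sum_{j=0}^n(n-2j)v^j\ge v^{n/2}\sum_{j=0}^n(n-2j)=0$. Then (3) maps $\alpha,\beta\le0$ to $\alpha^+,\beta^+<0$. So Lemma 4.1(a) and this observation replace all the symbolic computation. Lemma 4.1(b) and Steps 2–3 prove what was read from the figure.

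**Remark 4.5.** For $n=4$, equation (5) reads

$$Q/2=4-21u-12u^2-5u^3+3u^5+4u^6+3u^7,$$

so $0.17<u_*<0.18$. The limiting blank probability is about 85% on inner frames and 100% on outer frames. The simulated figure of more than 88% in Zeyer et al. (2021, Simulation 4.13) is therefore not the limiting value. It may reflect a finite training time.

## 5. Role of the Step Size

The original theorem names no step size, and its proof concerns the direction field, that is, infinitesimal steps. Our argument covers this reading as well. Arbitrarily large steps cannot be allowed.

**Remark 5.1** (Gradient flow). Theorem 4.3 also holds for $\dot W=-\nabla_WL$, with positive times in place of iterates. The gradient and Hessian of $L$ in $(\alpha,\beta)$ are bounded. So the flow exists for all time, and $\|\nabla L\|^2$ is uniformly continuous along it.

By (2), we have $\dot\alpha<0$ where $\beta\le\alpha=0$, and $\dot\beta<\dot\alpha$ where $\beta=\alpha\le0$. The flow from the origin therefore enters the region $\beta<\alpha<0$ at once and never leaves it. Since $\dot L=-2\|\nabla L\|^2$ and $L\ge0$, the function $\|\nabla L\|^2$ is integrable in time. By uniform continuity it tends to zero. The rest of the proof is unchanged.

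**Remark 5.2** (Large steps). The theorem is false without some bound on $\eta$. For $n=4$ and $u=v=1$, Lemma 3.6 gives $(Z,Z_u,Z_v)=(136,536,280)$. The first iterate is thus $(\alpha,\beta)=-\frac{2\eta}{17}(1,33)$. As $\eta\to\infty$, both $u$ and $v/u$ tend to $0$ at this point, so $\nabla L\to(-1,0)$. The second iterate is therefore $\frac{2\eta}{17}\big((16,-33)+o(1)\big)$, where $(1/u,v)$ is arbitrarily close to $(0,0)$.

Near that point, $L$ is smooth in $(1/u,v)$ with linear part $6(1/u+v)$. Every further step then increases $\alpha$ and decreases $\beta$. For large $\eta$, the model thus decodes correctly from the second step on.

## 6. Conclusions

The theorem of Zeyer, Schlüter and Ney follows from one count of intervals and two inequalities. The first says that $\mathtt a$ is expected on less than half of the inner frames, so blank stays ahead. The second favors inner frames over outer ones, which drives the outer probability of $\mathtt a$ to zero. Together they give peaky behavior from the first step on, and convergence to a suboptimal strict local minimum determined by the polynomial (5).
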